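# Exhaustive Search Is Essentially Optimal for Bundling in VCG Auctions, Assuming SETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bundling, combinatorial auctions, VCG, revenue maximization, fine-grained complexity

## Abstract

A seller who runs the Vickrey-Clarke-Groves (VCG) mechanism can raise revenue by first partitioning the items into bundles. Kroer and Sandholm showed that finding the best partition for given XOR bids is NP-hard. They developed a branch-and-bound search over the $\mathrm{Bell}_m=m^{(1-o(1))m}$ partitions of $m$ items.

We show that, under the Strong Exponential Time Hypothesis (SETH), no algorithm solves the problem in time $\mathrm{Bell}_m^{1-\varepsilon}$ times a polynomial, for any $\varepsilon>0$. This holds already with $\log m/\log\log m$ bidders, and that threshold is asymptotically sharp. When the number of bidders is unrestricted, the same conditional bound holds for every approximation ratio $o(\log m)$, even if all bidders but one are unit-demand. In contrast, ratio $O(\log m)$ needs only one winner determination.

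We also give two unconditional examples. A relative error of $O(m^{-1/3})$ in the seller's point prior can cost a factor $\Omega(\log m)$ in revenue, and so can the arrival of one more bidder. Both factors are tight up to constants.

## 1 Introduction

Revenue-optimal combinatorial auctions are hard to compute and hard to explain to bidders. Bundling offers a simpler route to revenue: the seller decides which items must be sold together and then runs the ordinary VCG mechanism. Kroer and Sandholm [9] proposed computing the best bundling from a *point prior*, that is, a list of predicted bids. They proved the problem NP-hard and designed search algorithms, which they tested on instances with up to 15 items.

NP-hardness says little about how much faster such algorithms could become, and neither does the size of the search space. Winner determination also ranges over partitions of the items, yet dynamic programming solves it in time $3^m$ times a polynomial [13]. One might hope for a similar algorithm for bundling.

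In this paper we show that there is none, assuming SETH, and we determine the leading term in the exponent of the best running time. All results concern XOR bids, and $O^*$ hides factors polynomial in the input length.

1. **Exact optimization.** Under SETH, time $O^*(\mathrm{Bell}_m^{1-\varepsilon})$ is impossible for every $\varepsilon>0$, even with $n\le\log m/\log\log m$ bidders. For every sufficiently large fixed $n$, time $O^*(n^{(1-\varepsilon)nm})$ is impossible (Theorem 5.1). Enumeration takes time $O^*(3^m\min\{\mathrm{Bell}_m,n^{nm}\})$, so both exponents are tight.

2. **Approximation.** Under SETH, and with no limit on the number of bidders, even ratio $1+\frac{\varepsilon}{50}\ln m$ is impossible in time $O^*(\mathrm{Bell}_m^{1-\varepsilon})$ (Theorem 6.1). Ratio $O(\log m)$ takes time $O^*(3^m)$. Improving its order of growth therefore costs essentially as much as trying every bundling.

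3. **Sensitivity.** With no complexity assumption, the worst-case loss from a polynomially small error in the prior is a factor $\Theta(\log m)$. So is the worst-case drop in optimal revenue when a bidder is added (Theorems 7.1 and 7.2).

The first bound applies to every branching rule and bounding heuristic. Under SETH, an exact search that spends $O^*(2^{O(m)})$ time per node must visit $\mathrm{Bell}_m^{1-o(1)}$ nodes in the worst case. This is compatible with the speedups on benchmark instances reported in [9].

### 1.1 Prior research

#### 1.1.1 Bundling in auctions

The study of bundling in auctions goes back at least to Palfrey [12]. Ghosh et al. [3] give hardness results and approximation algorithms for bundling in sponsored search. Rubinstein [14] studies the complexity of optimally partitioning and pricing items for one additive buyer.

The closest work is that of Kroer and Sandholm [9], whose model we use. Besides NP-hardness, they prove that revenue is Lipschitz in each bid with constant $n-1$. They also give an example in which a new bidder lowers the optimal revenue from 9 to 8. Nonmonotonicity without bundling is discussed by Ausubel and Milgrom [1] and, for matching markets, by Hartline [6].

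Our logarithmic upper bound is assembled from familiar ideas. Welfare without the top bidder is the benchmark of Micali and Valiant [11]. Harmonic values are a standard source of logarithmic factors in pricing [4]. Dobzinski et al. [2] create competition by offering fewer bundles than there are interested bidders.

#### 1.1.2 Superexponential lower bounds

Lokshtanov et al. [10] developed methods for excluding $2^{o(k\log k)}$ algorithms for problems with a parameter $k$. Gutin and Wahlström [5] proved a tight SETH bound at this scale for workflow satisfiability with user-independent constraints.

Like Gutin and Wahlström, we encode a group of Boolean variables by placing an element in the same block as one of several reference elements. In their problem, constraints on the partition are part of the input. In bundling every partition is allowed, so the constraints must be enforced through VCG payments. Constructing auctions that do this is our main task. We know of no earlier superexponential lower bound for this bundling problem.

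## 2 Notation and problem formulation

There are $m$ items and $n\ge2$ bidders. A bid $\langle S,v\rangle$ offers a rational value $v\ge0$ for a nonempty item set $S$. A bidder's value for a set is that of her best bid contained in it, or zero if there is none. She is *unit-demand* if all her bids are on single items.

A *bundling* $\phi$ is a partition of the items into *bundles*. A set of bids is *feasible* for $\phi$ if the bids belong to distinct bidders and no bundle meets two of them. The set *covers* the items that appear in its bids.

Let $W(\phi)$ be the largest total value of a feasible set, and let $W_{-i}(\phi)$ be the largest without bidder $i$. In the VCG mechanism, bidder $i$ pays her winning value minus $W(\phi)-W_{-i}(\phi)$. This payment lies between zero and her winning value. The revenue is

$$r(\phi)=W(\phi)-\sum_i\bigl(W(\phi)-W_{-i}(\phi)\bigr). \tag{1}$$

Every term of the sum is nonnegative, and $r(\phi)$ does not depend on tie-breaking. We write $\mathrm{OPT}=\max_\phi r(\phi)$. An algorithm has *ratio* $\rho$ if it returns a bundling with revenue at least $\mathrm{OPT}/\rho$. The subset dynamic program [13], run bidder by bidder, evaluates $r(\phi)$ in time $O^*(3^m)$.

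We write $\log$ for the base-2 logarithm, $[t]=\{1,\dots,t\}$, and $H_m=\sum_{j\le m}1/j$. Recall that $\mathrm{Bell}_m\le m^m$ and $\mathrm{Bell}_m=m^{(1-o(1))m}$.

Our running-time bounds concern deterministic algorithms. SETH [7] states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be decided in time $O^*(2^{(1-\eta)N})$.

Call a $k$-CNF formula a *$(k,D)$-formula* if each variable occurs in at most $D$ clauses. The sparsification lemma [7, 8] states that for all $k$ and $\eta>0$ there is a $D$ with the following property. Every $k$-CNF on $N$ variables can be rewritten, in time $O^*(2^{\eta N})$, as a disjunction of at most $2^{\eta N}$ $(k,D)$-formulas on the same variables. Applying SETH and this lemma with $\eta/2$ gives the form we use.

**Fact 2.1.** *Assume SETH. For every $\eta>0$ there are $k$ and $D$ such that satisfiability of $(k,D)$-formulas on $N$ variables cannot be decided in time $O^*(2^{(1-\eta)N})$.*

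## 3 Basic upper bounds

We begin with two elementary upper bounds, which serve to show that the later results are tight.

### 3.1 Enumeration

**Proposition 3.1.** *An optimal bundling can be found in time $O^*(3^m\min\{\mathrm{Bell}_m,n^{nm}\})$.*

*Proof.* Let $\phi$ be optimal. For each $i$, fix an allocation of all its bundles to the bidders other than $i$ that attains $W_{-i}(\phi)$. Merge bundles that have the same recipient in each of these $n$ allocations.

At most $(n-1)^n$ bundles remain. Every $W_{-i}$ is unchanged and $W$ has not increased, so by (1) the new bundling is optimal. It therefore suffices to evaluate all partitions with at most $n^n$ bundles. □

### 3.2 A logarithmic guarantee

**Proposition 3.2.** *With one winner determination and polynomial additional time, one can find a bundling $\phi$ and a number $g$ such that $r(\phi)\ge g$ and $\mathrm{OPT}\le(4H_m+1)g$. The inequality $r(\phi)\ge g$ persists if values are raised or bidders are added. If the only change is that values are raised by factors of at most $\lambda$, the new optimum is at most $\lambda(4H_m+1)g$.*

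*Proof.* Remove a bidder $i^*$ who holds a highest bid, and solve winner determination without bundling. Let the winning bids have values $w_1\ge\dots\ge w_L$, where $L\le m$, and let $W^\circ$ be their sum. By (1), every bundling $\psi$ satisfies $r(\psi)\le W_{-i^*}(\psi)\le W^\circ$. After values are raised by factors of at most $\lambda$, this bound becomes $\lambda W^\circ$.

Selling everything as one bundle earns at least $w_1$.

For $1\le h\le L/2$, pair up the top $2h$ winning bids and make one bundle from each pair, adding leftover items to any bundle. Consider an efficient allocation that assigns all $h$ bundles. At least $h$ of the $2h$ paired bidders receive nothing, so at least $h/2$ bundles have an empty-handed bidder in their pair.

If a recipient is removed, each such bundle of hers can be given to its empty-handed bidder without changing the other recipients' bundles. She therefore pays at least $w_{2h}$ for each of them, and the revenue is at least $hw_{2h}/2$. These revenue bounds also hold with higher values or additional bidders.

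Let $g$ be the largest of these guarantees and $\phi$ the corresponding bundling. Then

$$W^\circ\le w_1+2\sum_{h\le L/2}w_{2h}\le(1+4H_m)g.\qquad\square$$

## 4 Encoding satisfiability in a partition

Feasibility of two bids reveals only whether some bundle meets both. We first express satisfiability through conditions of this kind.

**Definition 1** (test system)**.** *A test system $\Gamma$ of width $k$ consists of a set $A$ of anchors, a disjoint set $X$ of tokens, and a family of subsets of $A\cup X$ called tests. Each test contains between one and $k$ tokens and at most $k$ anchors. Every singleton $\{x\}$ with $x\in X$ is a test.*

**Definition 2** (exposed, valid)**.** *Let $\phi$ partition a set containing $A\cup X$. It exposes a test $S$ if no bundle meets both $S$ and $A\setminus S$. It is valid if the anchors lie in distinct bundles and no test is exposed. The system is solvable if $A\cup X$ has a valid partition.*

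Validity depends only on the restriction of $\phi$ to $A\cup X$. We will also use the following observation:

$$\text{If a feasible set contains a bid on a test }S\text{ and covers all anchors, then }S\text{ is exposed.} \tag{2}$$

Indeed, the anchors outside $S$ lie in other bids of the set, and no bundle meets two of its bids.

**Lemma 4.1.** *Let $F$ be a $(k,D)$-formula on $N$ variables, and let $b\ge1$ and $q\ge(kDb+1)2^b$ be integers. In time polynomial in $N$ and $q^k$, one can construct a test system of width $k$, with $q$ anchors and $\lceil N/b\rceil$ tokens, that is solvable if and only if $F$ is satisfiable.*

*Proof.* We may assume that $F$ has no empty clause. Split the variables into $\lceil N/b\rceil$ groups of size at most $b$. These groups are the tokens.

Call two tokens adjacent if some clause involves both. Each token has at most $kDb$ neighbors, so greedy coloring gives a proper coloring with $kDb+1$ colors. Reserve disjoint sets of $2^b$ anchors for the colors, and identify each set with $\{0,1\}^b$. Let $A_x$ be the set reserved for the color of $x$. An anchor in $A_x$ specifies an assignment to the variables of $x$, with surplus bits ignored.

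There are three types of tests:

1. The set $\{x\}$, for every token $x$.
2. The set $\{x,a\}$, for every token $x$ and anchor $a\notin A_x$.
3. The set $\{x_1,\dots,x_j,a_1,\dots,a_j\}$, whenever $x_1,\dots,x_j$ are the distinct tokens involved in a clause and $(a_1,\dots,a_j)\in A_{x_1}\times\dots\times A_{x_j}$ falsifies that clause.

Consider a partition with the anchors in distinct bundles. It exposes no test of type 1 exactly when every token $x$ shares a bundle with an anchor, which we call $\sigma(x)$. In that case a test $S$ is exposed exactly when $\sigma(S\cap X)\subseteq S$.

Thus no test of type 2 is exposed exactly when $\sigma(x)\in A_x$ for all $x$. Suppose this holds, so that $\sigma$ encodes a truth assignment. In a test of type 3, the sets $A_{x_1},\dots,A_{x_j}$ are disjoint. The test is therefore exposed exactly when $\sigma(x_i)=a_i$ for every $i$.

Hence the valid partitions are precisely those that encode satisfying assignments. □

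## 5 Exact bundling requires nearly exhaustive search

**Theorem 5.1.** *Assume SETH and let $0<\varepsilon<1$.*

*(a) No algorithm finds an optimal bundling in time $O^*(\mathrm{Bell}_m^{1-\varepsilon})$, even on instances with at most $\log m/\log\log m$ bidders.*

*(b) For every fixed $n$ that is sufficiently large in terms of $\varepsilon$, no algorithm finds an optimal bundling for $n$ bidders in time $O^*(n^{(1-\varepsilon)nm})$.*

The difficulty is to make $n$ bidders keep nearly $n^n$ anchors apart, when one allocation separates at most $n$ sets. We arrange the anchors in a cube and let a different term $W_{-i}$ of (1) enforce each coordinate.

**Lemma 5.2.** *Let $\Gamma$ be a test system of width $k$ with $q=\ell^t$ anchors, where $\ell,t\ge2$ and $\ell^{t-1}>k$. In polynomial time one can construct an auction with $\ell+t+1$ bidders and $|X|+q+t$ items, and a number $U$, such that $\mathrm{OPT}\ge U$ if and only if $\Gamma$ is solvable.*

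*Proof.* Identify $A$ with $[\ell]^t$ and define the *slices* $A_{e,c}=\{a:a_e=c\}$. Every slice has more than $k$ anchors, and slices from different coordinates intersect.

The items are $A\cup X\cup\{u_1,\dots,u_t\}$. Put $\gamma=t+1$ and $U=\gamma q+t$. The bidders are as follows.

- For $e\in[t]$, bidder $P_e$ bids $\langle\{u_e\},1\rangle$.
- For $c=2,\dots,\ell$, bidder $C_c$ bids $\langle A_{e,c},\gamma q/\ell\rangle$ for every $e$.
- Bidder $Y$ bids $\langle A,\gamma q\rangle$, and $\langle A\setminus S,\gamma|A\setminus S|\rangle$ for every test $S$.
- Bidder $Z$ has a *slice bid* $\langle A_{e,1}\cup\{u_e\},\gamma q/\ell+1\rangle$ for every $e$, and a *test bid* $\langle S,\gamma|S\cap A|+\gamma\rangle$ for every test $S$.

Suppose a feasible set leaves $\alpha$ anchors and $\omega$ of the items $u_e$ uncovered. Let $\tau=1$ if it contains a test bid, and $\tau=0$ otherwise. Its value is

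$$U+\gamma(\tau-\alpha)-\omega,\qquad\text{where }0\le\omega<\gamma. \tag{3}$$

This exceeds $U$ exactly when $\tau=1$ and $\alpha=0$. By (2), a test is then exposed. Conversely, if $S$ is exposed, then $Z$ can win $S$ while $Y$ wins $A\setminus S$. Thus

$$W(\phi)>U\iff\phi\text{ exposes a test}. \tag{4}$$

A feasible set of value greater than $U$ includes $Z$. It also includes $Y$. Otherwise $A\setminus S$ would be covered by disjoint slices won by the bidders $C_c$. These slices would all have the same coordinate $e$, and so would miss $A_{e,1}$, which is too large to lie in $S$. Therefore every bundling satisfies

$$W_{-Y}(\phi)\le U\quad\text{and}\quad W_{-Z}(\phi)\le U. \tag{5}$$

Suppose first that $\Gamma$ is solvable. Take a valid partition and add each $u_e$ as a singleton. By (4), $W\le U$. The following feasible sets all have value $U$:

- $Y$ wins $A$, and every $P_e$ wins her item.
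- For a chosen $e$, bidder $Z$ and all the $C_c$ win their bids for coordinate $e$, and every $P_{e'}$ with $e'\ne e$ wins her item.

Each bidder is absent from one of these sets. By (1), the revenue is $U$.

Now suppose that $r(\phi)\ge U$. If $W>U$, then (1) and (5) give $r(\phi)\le W-2(W-U)<U$. Hence $W\le U$, and by (4) no test is exposed. Moreover, (1) forces $W=W_{-i}=U$ for every bidder $i$.

Fix $e$ and take a feasible set of value $U$ without $P_e$. By (3), $\omega=0$ and $\alpha=\tau$. Since $u_e$ is covered, $Z$ wins her slice bid for coordinate $e$. Hence $\tau=0$ and all anchors are covered.

The other winning bids avoid $A_{e,1}$. This excludes slices from other coordinates. It also excludes the bids of $Y$, each of which omits at most $k$ anchors. So the slices $A_{e,1},\dots,A_{e,\ell}$ are won by distinct bidders, and anchors that differ in coordinate $e$ lie in distinct bundles. As this holds for every $e$, the bundling is valid. □

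It remains to choose the parameters.

*Proof of Theorem 5.1.* Take $k$ and $D$ from Fact 2.1 with $\eta=\varepsilon/4$. For large $n$, set

$$\ell=\lceil n/\log n\rceil,\qquad t=n-\ell-1,\qquad q=\ell^t,$$

and let $b$ be the largest integer with $(kDb+1)2^b\le q$. As $n\to\infty$, both $\log q$ and $b$ are $(1-o(1))n\log n$, and eventually $\ell^{t-1}>k$.

Lemmas 4.1 and 5.2 turn a $(k,D)$-formula on $N$ variables into an auction with $n$ bidders and $m=\lceil N/b\rceil+q+t$ items. We decide satisfiability by finding an optimal bundling and evaluating its revenue in time $O^*(3^m)$. In both cases below, the auction has size polynomial in $N$. We use the inequality $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$.

For (b), let $n$ be any constant large enough that $\ell^{t-1}>k$ and $b\ge\max\{4,(1-\varepsilon/2)n\log n\}$. Then $m=N/b+O(1)$. Both $n^{(1-\varepsilon)nm}$ and $3^m$ are $O(2^{(1-\varepsilon/2)N})$, so the supposed algorithm contradicts Fact 2.1.

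For (a), take $n=\lfloor(1-\varepsilon/2)\log N/\log\log N\rfloor$. Then $q=N^{1-\varepsilon/2+o(1)}$ and $b=(1-\varepsilon/2+o(1))\log N$. Consequently

$$m=\frac{(1+o(1))N}{(1-\varepsilon/2)\log N},\qquad\text{and so}\qquad \mathrm{Bell}_m^{1-\varepsilon}\le2^{(1-\varepsilon/2+o(1))N}. \tag{6}$$

Also $3^m=2^{o(N)}$, and $n\le\log m/\log\log m$ for large $N$. The supposed algorithm again contradicts Fact 2.1. □

The number of bidders in part (a) is asymptotically sharp. If $n\le(1-\delta)\log m/\log\log m$ for a constant $\delta>0$, then $n^n\le m^{1-\delta}$ for large $m$. Proposition 3.1 then gives time $O^*(\mathrm{Bell}_m^{1-\delta+o(1)})$.

## 6 Sublogarithmic approximation is no faster

The preceding reduction needs only a small revenue gap. We now show that, with more bidders, the time bound survives an unbounded gap.

**Theorem 6.1.** *Assume SETH and let $0<\varepsilon<1$. No algorithm achieves ratio $1+\frac{\varepsilon}{50}\ln m$ in time $O^*(\mathrm{Bell}_m^{1-\varepsilon})$. This holds even if all bidders but one are unit-demand.*

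On these instances the revenue of any given bundling can be computed in polynomial time. For each term of (1), try every bid of the exceptional bidder, or none, and match the other bidders to the remaining bundles. The hardness thus lies entirely in choosing the bundling.

### 6.1 A market with high welfare and little competition

Fix integers $s,t\ge2$ and put $d=s^{t-1}$. There are $sd$ *market bidders*, numbered $1,\dots,sd$ and labeled bijectively by strings $\pi(i)\in[s]^t$. The *market items* are the triples $(e,c,j)\in[t]\times[s]\times[sd]$.

Bidder $i$ *rejects* the item $(e,c,j)$ if $\pi(i)_e=c$, and *accepts* it otherwise. Let $T_i$ be the set of items she accepts. On each single item of $T_i$ she bids

$$v_i=\frac1{d+i}<\frac1d.$$

Comparison with an integral shows that $V=\sum_i v_i$ satisfies $\ln s-1\le V\le\ln(s+1)$. The market has two further properties.

**(M1)** Each market item is rejected by exactly $d$ bidders.

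**(M2)** If the market items are sold singly, all market bidders can win together. For each $i$, all market bidders other than $i$ can win using only items outside $T_i$.

For (M2), give each $j\ne i$ the item $(e,\pi(i)_e,j)$, where $e$ is a position in which the labels of $i$ and $j$ differ. To serve $i$ as well, give her any accepted item whose last coordinate is $i$.

Now consider any auction containing this market, a bundling $\phi$, and a set $\mathcal K$ of its bundles. Call a feasible set *tame* if the market bidders' bids meet only bundles of $\mathcal K$, and the other bids together meet at most $d$ bundles of $\mathcal K$.

**Lemma 6.2.** *Suppose that VCG selects a tame set, and that $W_{-i}(\phi)$ is attained by a tame set for every market bidder $i$. Then the market bidders pay at most $4$ in total.*

*Proof.* Discard from $\mathcal K$ the bundles that contain no market item. This preserves tameness. Let $h=|\mathcal K|$. At most $h$ market bidders win, so we may assume $h\ge1$.

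Call a market bidder *picky* if fewer than $h/2$ bundles of $\mathcal K$ contain an item she accepts. By (M1), for each bundle of $\mathcal K$ at most $d$ bidders accept none of its items. Hence at most $2d$ bidders are picky, and together they pay at most $2$.

It suffices to show that every other market winner $i$ pays at most $2/h$. If $h\le2d$, this follows from $v_i<1/d$.

Otherwise, take a tame set attaining $W_{-i}$. At least $h/2-d>0$ bundles of $\mathcal K$ contain an item that $i$ accepts and meet no winning bid from outside the market. If one of them meets no winning bid at all, give it to $i$. If not, they are held by distinct market bidders. One of these has index $j\ge h/2-d$, and hence $v_j\le2/h$. Replace her by $i$.

In either case $W\ge W_{-i}+v_i-2/h$. So the payment $v_i-(W-W_{-i})$ is at most $2/h$. □

### 6.2 Making revenue depend on validity

Let $\Gamma$ be a test system of width $k$ with $q$ anchors. Take a market with $d\ge(k+1)q$ and put $\beta=(k+1)/d\le1/q$.

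The auction $I(\Gamma)$ has the items $A\cup X$ and the market items. Besides the market bidders, it has an *anchor bidder* for each $a\in A$, who bids $\langle\{a\},1/q\rangle$. One further bidder $Z$ has three kinds of bids:

- *plain bids* $\langle A,1\rangle$ and $\langle\{a\},1/q\rangle$ for every $a\in A$;
- *test bids* $\langle S,|S\cap A|/q+\beta\rangle$ for every test $S$;
- *blocking bids* $\langle T_i,v_i\rangle$ for every market bidder $i$.

Under a suitable valid bundling, the blocking bids make every market bidder pay her full value. Under an invalid bundling, another bid of $Z$ always yields more welfare, and this competition disappears.

**Lemma 6.3.** *If $\Gamma$ is solvable, then $I(\Gamma)$ has $\mathrm{OPT}\ge1+V\ge\ln s$. For any $\Gamma$, every bundling of $I(\Gamma)$ that is not valid has revenue at most $6$.*

*Proof.* In a feasible set, $Z$ and the anchor bidders together contribute $1/q$ per covered anchor, plus $\beta$ if $Z$ wins a test bid, or $v_i$ if she wins $T_i$. Their total value, and hence their total payment, is at most $2$.

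Suppose that $\Gamma$ is solvable. Take a valid partition of $A\cup X$ and sell the market items singly. If $Z$ wins a test bid, then by (2) some anchor is uncovered, which costs $1/q\ge\beta$. If $Z$ wins $T_i$, then bidder $i$ cannot win. Hence $W\le1+V$.

By (M2), each of the following attains $1+V$:

- all anchor bidders and all market bidders;
- the bid of $Z$ on $A$, with all market bidders;
- for any $i$, the bid of $Z$ on $T_i$, with all anchor bidders and all market bidders except $i$.

Each bidder is absent from one of these sets, so the revenue is $1+V$.

Now let $\phi$ be a bundling that is not valid, and let $\mathcal K$ consist of its bundles that contain no anchor. Let $J$ be the set of all market bidders, or of all but one. Let $\mu$ be the largest welfare that $J$ can obtain from $\mathcal K$. We show that every optimal feasible set for $Z$, the anchor bidders and $J$ is tame.

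In such a set, no market bidder holds a bundle containing an anchor, since the corresponding anchor bidder could replace her at a gain. Anchor bidders' bids and plain bids meet no bundle of $\mathcal K$. A test bid meets at most $k\le d$ of them. So the set is tame unless $Z$ wins a blocking bid. Suppose that she does.

*Case 1: two anchors share a bundle.* At most $q-1$ anchor bidders win, so the value is at most $(q-1)/q+1/d+\mu<1+\mu$. But the plain bid on $A$, together with the best allocation of $\mathcal K$ to $J$, has value $1+\mu$. This is a contradiction.

*Case 2: the anchors lie in distinct bundles.* The value is less than $1+1/d+\mu$. Since $\phi$ is not valid, it exposes some test $S$. Let $Z$ win $S$ and let the anchor bidders of $A\setminus S$ win their anchors. These bids are feasible together. Add the best allocation of $\mathcal K$ to $J$, omitting the at most $k$ bidders whose bundles meet $S$. The resulting value is at least

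$$1+\beta+\mu-k/d=1+1/d+\mu,$$

which is again a contradiction.

Lemma 6.2 therefore applies, and $r(\phi)\le4+2=6$. □

*Proof of Theorem 6.1.* Take $k$ and $D$ from Fact 2.1 with $\eta=\varepsilon/4$. Given a $(k,D)$-formula on $N$ variables, apply Lemma 4.1 with

$$b=\lfloor(1-\varepsilon/2)\log N\rfloor,\qquad q=(kDb+1)2^b.$$

Let $s=\lceil N^{\varepsilon/8}\rceil$, and let $t$ be the least integer with $d=s^{t-1}\ge(k+1)q$. Then $t=O(1/\varepsilon)$ and $d\le s(k+1)q$. The number of market items is

$$ts^2d\le ts^3(k+1)q=N^{1-\varepsilon/8+o(1)}.$$

Thus the tokens make up all but an $o(1)$ fraction of the items of $I(\Gamma)$, and (6) holds. The auction has size polynomial in $N$, and every bidder except $Z$ is unit-demand.

By Lemma 6.3, $\mathrm{OPT}\ge\frac\varepsilon8\ln N$ if the formula is satisfiable, and $\mathrm{OPT}\le6$ otherwise. For large $N$, the quotient $\frac\varepsilon{48}\ln N$ exceeds $1+\frac\varepsilon{50}\ln m$. The supposed algorithm therefore returns a bundling with revenue above $6$ exactly when the formula is satisfiable. By (6), this contradicts Fact 2.1. □

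## 7 Limits of robustness and monotonicity

The same market gives two examples that need no complexity assumption. By Proposition 3.2, the logarithmic loss in each is the largest possible, up to a constant factor.

### 7.1 A nearly exact prior can lose a logarithmic factor

**Theorem 7.1.** *For infinitely many $m$, there are a point prior on $m$ items and a family of true valuation profiles with the following properties.*

1. *Each profile differs from the prior for only one bidder, whose value for every set is between $1$ and $1+O(m^{-1/3})$ times its predicted value.*
2. *Each profile has $\mathrm{OPT}\ge\frac13\ln m-1$.*
3. *Every probability distribution over bundlings has expected revenue at most $7$ on some profile.*

*Proof.* Use the market with $t=2$ and $d=s\ge4$. Take $q=2$ anchors, $s$ tokens and width $k=1$. Then $\beta=2/s$ and $m=2s^3+s+2$.

The prior is $I(\Gamma_0)$, where $\Gamma_0$ has only the singleton tests. For each map $\sigma:X\to A$, let $\Gamma_\sigma$ also contain the tests $\{x,a\}$ with $a\ne\sigma(x)$. The true profiles are the auctions $I(\Gamma_\sigma)$.

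Each new bid belongs to $Z$, has value $1/2+\beta$, and contains an anchor on which she already bids $1/2$. So her values rise by a factor of at most $1+4/s$, which proves the first property.

A bundling is valid for $\Gamma_\sigma$ exactly when it separates the two anchors and puts every $x$ with $\sigma(x)$. Hence each $\Gamma_\sigma$ is solvable, and Lemma 6.3 gives $\mathrm{OPT}\ge\ln s\ge\frac13\ln m-1$.

A fixed bundling is valid for at most one of the $2^s$ maps $\sigma$. Its revenue never exceeds its welfare, which is at most $2+V$. Its average revenue over $\sigma$ is therefore at most

$$6+2^{-s}\bigl(2+\ln(s+1)\bigr)\le7.$$

Averaging over the seller's distribution proves the third property. □

This is consistent with the Lipschitz bound of [9]. Here there are about $s^2$ bidders and each error is of order $1/s$, so that bound permits a change larger than the entire revenue.

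### 7.2 One more bidder can cost a logarithmic factor

**Theorem 7.2.** *For infinitely many $m$, there is an auction on $m$ items with $\mathrm{OPT}\ge\frac13\ln m-2$ in which adding one bidder, with one bid on one item, reduces $\mathrm{OPT}$ to at most $5$.*

*Proof.* Take the market with $t=2$, one extra item $z$, and a bidder $Z$ with the bids $\langle T_i\cup\{z\},v_i\rangle$. Then $m=2s^3+1$.

If the items are sold singly, the welfare is at most $V$, because the bid on $T_i\cup\{z\}$ excludes bidder $i$. By (M2), welfare $V$ can be attained without any given bidder. The revenue is therefore $V\ge\frac13\ln m-2$.

Now add a bidder with the bid $\langle\{z\},1/d\rangle$. Under any bundling $\phi$, replacing a winning bid of $Z$ by the new bid increases welfare. So $Z$ wins in no set that attains $W(\phi)$, or that attains $W_{-i}(\phi)$ for a market bidder $i$. These sets are tame with $\mathcal K=\phi$. By Lemma 6.2, $r(\phi)\le4+1/d\le5$. □

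## 8 Conclusion and future research

Under SETH, the worst-case time needed to find a revenue-optimal bundling for XOR bids is $\mathrm{Bell}_m^{1\pm o(1)}$, up to polynomial factors. About $\log m/\log\log m$ bidders are necessary and sufficient to reach this bound. With more bidders, the bound applies to every sublogarithmic approximation ratio. Unconditionally, small errors in the prior and additional bidders can each cost a logarithmic factor in revenue, and no more.

Two questions remain open. First, the ratio excluded by Theorem 6.1 shrinks with $\varepsilon$. We do not know whether ratio $O(\varepsilon\log m)$ is achievable in time $O^*(\mathrm{Bell}_m^{1-\varepsilon})$. Second, our reductions use a bidder with many package bids. It would be useful to know whether single-exponential time suffices when all bidders are unit-demand, or when each has only one bid.

## Bibliography

[1] Lawrence M. Ausubel and Paul Milgrom. The lovely but lonely Vickrey auction. In *Combinatorial Auctions*, chapter 1. MIT Press, 2006.

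[2] Shahar Dobzinski, Michal Feldman, Inbal Talgam-Cohen, and Omri Weinstein. Welfare and revenue guarantees for competitive bundling equilibrium. In *WINE*, 2015. arXiv:1406.0576.

[3] Arpita Ghosh, Hamid Nazerzadeh, and Mukund Sundararajan. Computing optimal bundles for sponsored search. In *WINE*, pages 576–583, 2007.

[4] Venkatesan Guruswami, Jason D. Hartline, Anna R. Karlin, David Kempe, Claire Kenyon, and Frank McSherry. On profit-maximizing envy-free pricing. In *SODA*, pages 1164–1173, 2005.

[5] Gregory Gutin and Magnus Wahlström. Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis. *Information Processing Letters*, 2016. arXiv:1508.06829.

[6] Jason Hartline. Revenue non-monotonicity in matching markets. arXiv:2602.20439, 2026.

[7] Russell Impagliazzo and Ramamohan Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

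[8] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[9] Christian Kroer and Tuomas Sandholm. Computational bundling for auctions. Technical Report CMU-CS-13-111, Carnegie Mellon University, 2013.

[10] Daniel Lokshtanov, Dániel Marx, and Saket Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.

[11] Silvio Micali and Paul Valiant. Resilient mechanisms for truly combinatorial auctions. Technical report, MIT CSAIL, 2008.

[12] Thomas Palfrey. Bundling decisions by a multiproduct monopolist with incomplete information. *Econometrica*, 51:463–484, 1983.

[13] Michael Rothkopf, Aleksandar Pekeč, and Ronald Harstad. Computationally manageable combinatorial auctions. *Management Science*, 44(8):1131–1147, 1998.

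[14] Aviad Rubinstein. On the computational complexity of optimal simple mechanisms. In *ITCS*, 2016. arXiv:1511.04741.
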